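\documentclass{ifacconf}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\allowdisplaybreaks
\newcommand\im{{\rm Im\,}}
\newcommand\ad{{\rm ad}}
\newcommand\D{{\rm D}}
\newcommand\dd{{\rm d}}

\begin{document}
\begin{frontmatter}
\title{Distributional solutions of regular nonlinear differential-algebraic equations via index-1 cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear differential-algebraic equation (DAE) of higher index responds to an inconsistent initial value with Dirac impulses. We ask which nonlinear DAEs do the same. We treat smooth DAEs with an input that are regular, meaning that index reduction yields an ordinary differential equation (ODE) driven by derivatives of the input. First, for inputs of any H\"older order, we give necessary and sufficient conditions for well-posedness in distributions, that is, for convergence of the solutions as distributions together with their final states. For merely bounded inputs, the DAE must consist of an ODE, a static nonlinearity and a linear differentiator. Next, for DAEs that are weighted polynomial in their impulsive variables, we prove a local alternative. Either some fast transition to a consistent point blows up, or all small transitions converge and the solution is a repeated time derivative of an output of an index-1 DAE. For DAEs that are well posed for bounded inputs and have enough inputs, we construct a consistency projector and compute all impulses. Under a relative degree condition, we also recover them from a singular perturbation. Finally, we evaluate the criteria for multibody systems.
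\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:1}
The object of this paper is the nonlinear differential-algebraic equation (DAE)
\begin{align}\label{Eq:DAE}
\Xi:\ E(x)\dot x=F(x)
\end{align}
on an open set $X\subseteq\mathbb R^n$, with smooth maps $E:X\to\mathbb R^{n\times n}$ and $F:X\to\mathbb R^n$, together with its forced version
\begin{align}\label{Eq:forced}
\Xi^u:\ E(x)\dot x=F(x)+B(x)u .
\end{align}
Here $B$ is smooth and $u$ takes values in an open box $U\subseteq\mathbb R^m$ containing $0$. The input may be a physical source, or the residual with which an approximation satisfies $\Xi$. The main cases are $B=I_n$, $U=\mathbb R^n$, and the relaxation of the constraints alone,
\begin{align}\label{Eq:relaxed}
E_1(x)\dot x=F_1(x),\qquad 0=h(x)-u,
\end{align}
with $h(X)\subseteq U$ and $E_1$ of full row rank. In both cases an inconsistent point of $\Xi$ is consistent for $\Xi^u$ with a suitable input. Starting $\Xi$ from that point means switching the input off.

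For a regular linear DAE the outcome is always a distribution. The state jumps according to the consistency projector, and for index two or more the jump is in general accompanied by Dirac impulses \citep{Trenn09}. Nonlinear functions of impulses are undefined, so it is unclear what remains of this for (\ref{Eq:DAE}). Nonlinear re-initialization was posed as an open problem by \cite{Schumacher99}.

One line of work excludes impulses \citep{LibeTren12,ChenTren22}. In this setting \cite{ChenTren21} show that, under constant rank assumptions, an index-1 DAE with involutive $\ker E$ is locally equivalent to the index-1 nonlinear Weierstrass form \textbf{(INWF)} $\dot\xi_1=F^*(\xi_1)$, $0=\xi_2$. They deduce a consistency projector and a singular perturbation that reproduces its jumps. A second line admits impulses, but assumes a structure that keeps them out of the nonlinearities \citep{RabiRhei96,KausTren17,Benv25}. These conditions are sufficient, and leave open which structure is necessary.

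Our aim is to determine that structure. As \cite{BrulPall92} did for index 1, we smooth the input and pass to the limit, but we require the whole solution, impulses included, to converge as a distribution. For regular DAEs (Definition~\ref{Def:reg}) of any index we prove the following.
\begin{itemize}
\item Well-posedness for inputs of H\"older order $\alpha$ is equivalent to finitely many bracket and completeness conditions, which change only at integer and half-integer values of $\alpha$ (Theorem~\ref{Thm:main}). No growth condition is assumed.
\item For bounded inputs, well-posedness holds exactly when the solutions have the form
$$
\dot\xi=F^*(\xi,u),\qquad x=\sum_{j=0}^k\frac{\dd^j}{\dd t^j}a_j(\xi,u)
$$
(Theorem~\ref{Thm:WF}). Thus impulses can only come from linear differentiation of impulse-free signals.
\item For graded DAEs (Definition~\ref{Def:graded}), mere boundedness of all small transitions to consistent points forces $x$ to be, locally, a repeated derivative of an output of an index-1 DAE. The limits are independent of the transition exactly when that DAE has an involutive kernel (Theorem~\ref{Thm:local}). So the class of \cite{ChenTren21} underlies every index.
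\end{itemize}

Several tools come from control theory. Commuting vector fields are known to permit the removal of input derivatives from a state equation \citep{FreeWill78,ByrnIsid91,DelaResp95}. When only $\dot u$ occurs, and occurs affinely, the role of commutativity and of the exponent $1/2$ is classical \citep{Suss78,Lyons94}. What we add is the necessity of such conditions at arbitrary order and the structure that they impose on the impulsive variables.

Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} characterizes well-posedness and Section~\ref{sec:4} treats inconsistent initial values. Section~\ref{sec:5} contains the projector and the singular perturbation, Section~\ref{sec:6} the multibody example, and Section~\ref{sec:7} the conclusions.

\section{Notations and some preliminaries on forced DAEs}\label{sec:2}
Smooth means $\mathcal C^\infty$. Vector fields act on functions as derivations, $e^{tf}$ is the flow of $f$, and $\ad_fg=[f,g]=\D g\,f-\D f\,g$. We write $\mathcal D'$ for the distributions on $\mathbb R$, $\delta$ for the Dirac impulse at $0$, $1_I$ for the indicator function of $I$, and $e_i$ for the unit vectors. For $\alpha=l+\beta$ with $l\geq0$ an integer and $0<\beta\le1$, the norm $\|u\|_\alpha$ is the $\mathcal C^l$-norm of $u$ plus the $\beta$-H\"older seminorm of $u^{(l)}$. The norm $\|u\|_0$ is the supremum norm.

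Given $k\ge0$, let $J=U\times\mathbb R^{mk}$ have coordinates $\sigma=(u^0,\dots,u^k)$. The \emph{jet} of an input is ${\rm j}u=(u,\dot u,\dots,u^{(k)})$.

\begin{defn}[regularity]\label{Def:reg}
$\Xi^u$ is \emph{regular} if there are $k\ge0$, an embedded submanifold $Z\subseteq X\times J$ and smooth vector fields $f,g_1,\dots,g_m$ on $Z$ with the following properties. The $\sigma$-components of $f$ and $g_i$ are $\sum_{j<k}u^{j+1}\partial/\partial u^j$ and $\partial/\partial u^k_i$. A smooth pair $(x,u)$ solves $\Xi^u$ if and only if $z=(x,{\rm j}u)$ lies in $Z$ and satisfies
\begin{align}\label{Eq:ode}
\dot z=f(z)+\sum_{i=1}^m g_i(z)u_i^{(k+1)} .
\end{align}
\end{defn}
We assume regularity throughout. The consistency space of $\Xi$, for smooth solutions, is $M^*=\{x\,|\,(x,0)\in Z\}$.

\begin{exmp}\label{Ex:RD}
Suppose that (\ref{Eq:relaxed}) has a vector relative degree:
\begin{description}
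\item[\textbf{(RD)}] There are smooth functions $h_i^0=h_i,\dots,h_i^{r_i-1}$ such that $E_1v=F_1$ implies $\dd h_i^j\,v=h_i^{j+1}$ for $j<r_i-1$, and the rows of $E_1$ together with the $\dd h_i^{r_i-1}$ form an invertible matrix on $X$.
\end{description}
Then (\ref{Eq:relaxed}) is regular with $k=\max r_i-1$ and $Z=\{u_i^j=h_i^j(x),\ j<r_i\}$. Indeed, $\dot x$ is determined by $E_1\dot x=F_1$ and $\dd h_i^{r_i-1}\dot x=u_i^{(r_i)}$. This covers Hessenberg DAEs of every index, and index 1 is the case $k=0$.
\end{exmp}

To detect impulses we add $k$ primitives of $x$ to the state. Put $w_0=x$, let $\hat Z=Z\times\mathbb R^{nk}$ have points $\hat z=(z,w_1,\dots,w_k)$, and extend (\ref{Eq:ode}) by $\dot w_s=w_{s-1}$. The drift of this \emph{extended system} is denoted by $\hat f$. For smooth $\varphi$, its solutions satisfy
\begin{align}\label{Eq:parts}
\int_0^T\!\varphi x\,\dd t={}&\sum_{s=1}^k(-1)^{s-1}\big[\varphi^{(s-1)}w_s\big]_0^T\notag\\
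&+(-1)^k\int_0^T\!\varphi^{(k)}w_k\,\dd t .
\end{align}
Define vector fields $g_i^j$, $0\le j\le k$, on $\hat Z$ by
$$
g_i^k=g_i,\qquad g_i^{j-1}=[g_i^j,\hat f].
$$
Downward induction on $j$ gives two facts.
\begin{description}
\item[\textbf{(F1)}] The $\sigma$-component of $g_i^j$ is $\partial/\partial u_i^j$. Hence $\sigma$ is a submersion, and brackets of these fields have zero $\sigma$-component.
\item[\textbf{(F2)}] The components of $g_i^j$ are independent of $w_1,\dots,w_k$, and $g_i^jw_s=0$ for $s>k-j$.
\end{description}
We call $g_i^j$ \emph{complete} if each integral curve continues for as long as the line traced by its $\sigma$-component stays in $J$. For $j\ge1$ this is the usual notion. For $\rho\in\mathbb R$ we consider the condition
\begin{description}
\item[$\mathbf{(L_\rho)}$] $[g_i^j,g_{i'}^{j'}]=0$ for all $i,i'$ whenever $j+j'\ge\rho$.
\end{description}

\begin{lem}\label{Lem:jacobi}
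Suppose that, on an open set, all brackets $[\ad_{\hat f}^{\mu}g_i,\ad_{\hat f}^{\mu'}g_{i'}]$ with $\mu+\mu'<r$ vanish. Then for $\mu+\mu'=r$ this bracket equals $(-1)^\mu C_{ii'}$, where
$$
C_{ii'}=[g_i,\ad^r_{\hat f}g_{i'}]=(-1)^{r+1}C_{i'i}.
$$
In particular, it suffices to check $\mathbf{(L_\rho)}$ for one pair $(j,j')$ for each value of $j+j'$.
\end{lem}
\begin{pf}
Apply $\ad_{\hat f}$ to a bracket with $\mu+\mu'=r-1$. By the Jacobi identity, moving one $\ad_{\hat f}$ from one entry to the other changes the sign. The last claim follows by induction on $r=2k-j-j'$, since $g_i^j=\pm\ad_{\hat f}^{k-j}g_i$.
\end{pf}

\section{Index-1 cores and the nonlinear Weierstrass form}\label{sec:3}
\begin{defn}[well-posedness in distributions]\label{Def:wp}
Let $\alpha\ge0$. We call $\Xi^u$ \emph{well posed of order $\alpha$} if, for all compact sets $\mathcal K\subset Z$, $K\subset U$ and all $\kappa>0$, there is $T_0>0$ with the following property. Let $0<T\le T_0$ and $z^-\in\mathcal K$. Let $u_\nu:[0,T]\to K$ be smooth inputs with $\|u_\nu\|_\alpha\le\kappa$ and ${\rm j}u_\nu(0)=\sigma(z^-)$, such that $u_\nu$ converges in $L^1$ and ${\rm j}u_\nu(T)$ converges. Then the solutions $z_\nu$ from $z^-$ exist on $[0,T]$ for large $\nu$, the states $z_\nu(T)$ converge in $Z$, and $x_\nu1_{[0,T]}$ converges in $\mathcal D'$.
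\end{defn}
By interlacing two sequences, the limits depend only on $z^-$, the limit input and the limit of the final jets. They define the distributional solution for that input. Order $0$ admits discontinuous inputs.

\begin{defn}[core]\label{Def:core}
Let $0\le l\le k$. A \emph{core of level $l$} is a diffeomorphism $\hat z\mapsto(y,u^{l+1},\dots,u^k)$ of $\hat Z$ onto a product $Y\times\mathbb R^{m(k-l)}$, such that $u^0,\dots,u^l$ are functions of $y$ and the extended system reads
\begin{align}\label{Eq:core}
\dot y=f_Y(y)+G(y)u^{(l+1)} .
\end{align}
\end{defn}
The extended system is itself a core of level $k$. In a core of level $l$ we have $g_i^j=\partial/\partial u_i^j$ for $j>l$, and $g_i^l$ is the column $G_i$ of $G$. By \textbf{(F2)}, $w_k$ is a function $c(y)$. Write $u^l=h_Y(y)$, so that $\D h_YG=I_m$, and choose locally a full row rank matrix $E_Y$ with $\ker E_Y=\im G$. The solutions of $\Xi^u$ are then given by
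\begin{align}\label{Eq:coreDAE}
\left\lbrace\begin{aligned}
E_Y(y)\dot y&=E_Y(y)f_Y(y),\\
0&=h_Y(y)-u^{(l)},
\end{aligned}\right.\qquad x=\frac{\dd^k}{\dd t^k}c(y).
\end{align}
This is an index-1 DAE followed by a linear differentiator. The core is called \emph{involutive} if $\ker E_Y$ is involutive. By \textbf{(F1)}, this means that the $G_i$ commute. It is called \emph{complete} if the $G_i$ are complete.

The next lemma is the transformation of \cite{Goh66}.

\begin{lem}\label{Lem:goh}
In a complete involutive core of level $l$ there is a product decomposition $y=(\eta,u^l)$ in which
\begin{align}\label{Eq:goh}
\dot\eta=p(\eta,u^{(l)}).
\end{align}
Here $u^l$ ranges over $\mathbb R^m$ if $l\ge1$ and over $U$ if $l=0$. For $l\ge1$, the field $p$ is affine in $u^l$ if and only if all $[g_i^l,g_{i'}^{l-1}]$ vanish, and then (\ref{Eq:goh}) is a core of level $l-1$.
\end{lem}
\begin{pf}
Let $\eta$ be the point with $u^l=0$ reached from $y$ along the flows of $G_1,\dots,G_m$. These flows commute and are complete, so $(\eta,u^l)$ is a product decomposition in which $G_i=\partial/\partial u^l_i$. This gives (\ref{Eq:goh}). By \textbf{(F1)}, $u^0,\dots,u^{l-1}$ are functions of $\eta$. Finally $g_i^{l-1}=\partial p/\partial u_i^l$, so the stated brackets are the second derivatives of $p$ in $u^l$.
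\end{pf}

\begin{thm}\label{Thm:main}
Let $\Xi^u$ be regular, let $0\le\alpha\le k+1$ and put $l=\max\{\lceil\alpha\rceil-1,0\}$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Xi^u$ is well posed of order $\alpha$.
\item[(ii)] $\mathbf{(L_{2\alpha-1})}$ holds, and $g_i^j$ is complete for all $j\ge\alpha$.
\item[(iii)] $\Xi^u$ has a core of level $l$, which is involutive if $\alpha\le l+\frac12$ and also complete if $\alpha=0$.
\end{itemize}
\end{thm}
\begin{pf}
\emph{(ii) $\Leftrightarrow$ (iii).} If (ii) holds, apply Lemma~\ref{Lem:goh} at the levels $j=k,\dots,l+1$. This is allowed because $j\ge\alpha$. The resulting core is involutive if $2l\ge2\alpha-1$ and complete if $\alpha=0$. Conversely, in a core of level $l$ the fields $g_i^j$, $j>l$, are complete and commute with all $g_{i'}^{j'}$, $j'\ge l$. Lemma~\ref{Lem:jacobi} gives $\mathbf{(L_{2l+1})}$, and $\mathbf{(L_{2l})}$ in the involutive case. This yields (ii).

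\emph{(iii) $\Rightarrow$ (i).} Take inputs as in Definition~\ref{Def:wp}, start with $w=0$ and put $v_\nu=u_\nu^{(l)}$. If $\alpha>0$, compactness shows that $v_\nu$ converges in $\|\cdot\|_\beta$ for every $\beta<\alpha-l$.

Suppose that $\alpha-l>\frac12$. We use the following result on Young equations \citep{Lyons94,FrizVict10}. For $\beta>\frac12$ and smooth compactly supported fields, the solution of $\dot y=f_Y+G\dot v$ is bounded in $\|\cdot\|_\beta$, uniformly in $T\le1$, and depends uniformly continuously on $v$, as long as $\|v\|_\beta$ is bounded. Cut off the fields outside a neighborhood of the initial states. For small $T_0$ the cut-off is not reached, so $y_\nu$ converges uniformly.

Suppose that $0<\alpha-l\le\frac12$. Let $\Phi$ be the joint local flow of the commuting $G_i$, and write $y_\nu=\Phi(\eta_\nu,v_\nu-v_\nu(0))$. This is possible for small $T_0$, because $v_\nu-v_\nu(0)=O(T^{\alpha-l})$. The equation $\dot\eta_\nu=(\D_\eta\Phi)^{-1}f_Y(\Phi)$ contains no derivative of $v_\nu$. By Gronwall's lemma, $\eta_\nu$ exists up to a uniform time and converges uniformly. If $\alpha=0$, the same argument applies to (\ref{Eq:goh}).

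In each case $y_\nu$ stays in a compact set and converges in measure, and $y_\nu(T)$ converges. Hence $\hat z_\nu(T)$ converges, and (\ref{Eq:parts}) with $w_k=c(y_\nu)$ gives convergence in $\mathcal D'$.

\emph{(i) $\Rightarrow$ (iii).} Testing against polynomials shows that in Definition~\ref{Def:wp} the extended state $\hat z_\nu(T)$ converges, for every initial $w$. If the inputs tend to a smooth $\bar u$ and have the same end jets as $\bar u$, the limit is the final state for $\bar u$.

Suppose that we have a core of level $j\ge l$, and fix $y_0\in Y$. An integral curve of $f_Y$ is a solution whose input $\bar u$ satisfies $\bar u^{(j+1)}=0$. We perturb such inputs in three ways. Each time, $\mathcal K$, $K$ and $\kappa$ can be chosen independently of small $T$.

\emph{Step 1: if $\alpha\le j+\frac12$, the $G_i$ commute.} Start from $y_0$. Let $\phi$ be smooth, $1$-periodic and zero near the integers. Put $\psi=\phi^{(j)}$, $\epsilon=T/\nu$ and
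\begin{align}\label{Eq:train}
u_\nu(t)=\bar u(t)+a\epsilon^j\phi(t/\epsilon).
\end{align}
In the time $\tau=t/\epsilon$ we have $y'=\epsilon f_Y+aG\psi'$. In a chart, Taylor expansion shows that one period maps $y$ to
$$
y+\epsilon f_Y(y)+a^2C(y)+O(\epsilon^2+\epsilon|a|+|a|^3),
$$
$$
C=\sum_{i<i'}\Big(\int_0^1\psi_i\psi_{i'}'\,\dd\tau\Big)[G_i,G_{i'}].
$$
Take $a=\sqrt\epsilon$. The period map then differs from $e^{\epsilon(f_Y+C)}$ by $O(\epsilon^{3/2})$, so $y_\nu(T)\to e^{T(f_Y+C)}y_0$ for small $T$. On the other hand, $u_\nu\to\bar u$ uniformly and $\|u_\nu-\bar u\|_\alpha=O(\epsilon^{j+1/2-\alpha})$ is bounded. By (i), the limit is $e^{Tf_Y}y_0$. Letting $T\to0$ gives $C(y_0)=0$. Now choose $\phi=\beta e_i+\beta'e_{i'}$ with $i<i'$ and a scalar function $\beta\ne0$. The only coefficient in $C$ is $-\int(\beta^{(j+1)})^2\neq0$, so $[G_i,G_{i'}](y_0)=0$.

\emph{Step 2: if $\alpha\le j$, the $G_i$ are complete.} Let $\gamma:[0,s_*)\to Y$, $s_*<\infty$, be an integral curve of $\pm G_i$ from $y_0$ whose $\sigma$-component has a limit in $J$. Choose a smooth nondecreasing $\theta$ with $\theta=0$ for $\tau\le0$, $\theta<1$ for $\tau<1$ and $\theta=1$ for $\tau\ge1$. Start from $e^{-Tf_Y}y_0$ and use $\bar u$ until time $T-\epsilon$. Afterwards, with $\tau=(t-T+\epsilon)/\epsilon$, put
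$$
u_\epsilon^{(j)}=\bar u^{(j)}\pm s_*\theta(\tau)e_i .
$$
These inputs are bounded in $\mathcal C^j$, converge in $L^1$ and have convergent final jets. By (i), along a sequence $\epsilon\to0$, the final states converge to some $y_*\in Y$.

On the last interval $y'=\pm s_*\theta'G_i+\epsilon f_Y$. By continuous dependence, the solutions tend to $\gamma(s_*\theta(\tau))$ for each $\tau<1$. By continuous dependence backward from $\tau=1$, they also tend, near $\tau=1$, to the solution of the limit equation through $y_*$. Thus $\gamma(s)\to y_*$ as $s\to s_*$, and $\gamma$ can be continued.

\emph{Step 3: if $\alpha\le j$ and $j\ge1$, there is a core of level $j-1$.} By Steps 1 and 2, Lemma~\ref{Lem:goh} applies. Use (\ref{Eq:train}) with a fixed $a$. Again $u_\nu\to\bar u$ uniformly and $\|u_\nu\|_\alpha$ is bounded. With the constant $v=\bar u^{(j)}$ we have $\dot\eta=p(\eta,v+a\psi(t/\epsilon))$. Periodic averaging and (i) give, as in Step 1,
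$$
\int_0^1p\big(\eta,v+a\psi(\tau)\big)\dd\tau=p(\eta,v)
$$
for all $\eta,v,a$. Take $\phi=\beta e$ with $e\in\mathbb R^m$ and differentiate twice at $a=0$. This yields $\D_v^2p(e,e)=0$, so $p$ is affine in $v$.

Starting at level $k$, Step 3 leads down to level $l$. Steps 1 and 2 at that level give the remaining assertions of (iii).
\end{pf}

\begin{rem}
For $\alpha>k+\frac12$ condition (ii) is void, so every regular DAE is well posed of all these orders. The proof uses only (\ref{Eq:ode}) and the output $x$. If $U=\mathbb R^m$, we may therefore write $u=v^{(s)}$, add $v,\dots,v^{(s-1)}$ to the state, and apply the theorem to the input $v$ with $k+s$ in place of $k$. With $s=1$ it decides well-posedness for Dirac inputs ($\alpha=0$) and for bounded, weakly convergent inputs ($\alpha=1$).
\end{rem}

For order $0$ the added primitives can be removed from the description.

\begin{defn}[nonlinear Weierstrass form]\label{Def:WF}
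$\Xi^u$ has a \emph{nonlinear Weierstrass form} \textbf{(WF)} if there are a diffeomorphism $z\mapsto(\xi,\sigma)$ of $Z$ onto $M^*\times J$ with $\xi(x,0)=x$, and smooth maps $F^*,a_0,\dots,a_k$ on $M^*\times U$, such that all smooth solutions satisfy
\begin{align}\label{Eq:WF}
\dot\xi=F^*(\xi,u),\qquad x=\sum_{j=0}^k\frac{\dd^j}{\dd t^j}a_j(\xi,u).
\end{align}
\end{defn}
The expressions $\chi_s=\sum_{j\ge s}(\dd/\dd t)^{j-s}a_j(\xi,u)$ involve at most $k-s$ derivatives of $u$, so they are smooth functions on $Z$. The vector $\chi=(\chi_0,\dots,\chi_k)$ satisfies
$$
N\dot\chi=\chi-a(\xi,u),\qquad x=\chi_0,
$$
where $N$ is the constant nilpotent block shift. This explains the name, although the representation is not minimal. Integration by parts gives
\begin{align}\label{Eq:parts2}
\int_0^T\!\varphi x\,\dd t={}&\sum_{j=0}^k(-1)^j\int_0^T\!\varphi^{(j)}a_j(\xi,u)\,\dd t\notag\\
&+\sum_{s=1}^k(-1)^{s-1}\big[\varphi^{(s-1)}\chi_s\big]_0^T .
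\end{align}

\begin{thm}\label{Thm:WF}
A regular DAE $\Xi^u$ is well posed of order $0$ if and only if it has a \textbf{(WF)}.
\end{thm}
\begin{pf}
\emph{Only if.} By Theorem~\ref{Thm:main}, all $g_i^j$ commute and are complete. Let $(\xi,\omega)\in M^*\times\mathbb R^{nk}$ be the point with $\sigma=0$ reached from $(z,w)$ along their flows. By \textbf{(F2)}, $\xi$ depends only on $z$, and $\omega_s=w_s-\chi_s(z)$ for some smooth functions $\chi_s$. Moreover $(\xi,\sigma)$ identifies $Z$ with $M^*\times J$, and $g_i^j$ acts on functions on $Z$ as $\partial/\partial u_i^j$.

If a function $\psi$ is annihilated by all $g_i^j$, then
$$
g_i^j(\hat f\psi)=[g_i^j,\hat f]\psi=g_i^{j-1}\psi=0\quad\text{for }j\ge1 .
$$
Taking $\psi=\xi$ gives $\dot\xi=F^*(\xi,u)$. Put $\chi_0=x$ and $\omega_0=0$. Taking $\psi=\omega_s$ shows that
$$
a_{s-1}:=\chi_{s-1}-f\chi_s=\hat f\omega_s-\omega_{s-1},\quad 1\le s\le k,
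$$
depends only on $(\xi,u^0)$. So does $a_k:=\chi_k$, because $g_i^j\chi_k=g_i^jw_k=0$ for $j\ge1$. For $s\geq1$ we have $g_i\chi_s=g_iw_s=0$, hence $\dot\chi_s=f\chi_s$ along solutions. Therefore $\chi_{s-1}=a_{s-1}+\dot\chi_s$, which yields (\ref{Eq:WF}).

\emph{If.} For inputs as in Definition~\ref{Def:wp}, $\xi_\nu$ exists up to a uniform time and converges uniformly by Gronwall's lemma. Hence $z_\nu(T)$ converges, and so does every term on the right of (\ref{Eq:parts2}).
\end{pf}

\section{Distributional solutions from inconsistent initial values}\label{sec:4}
Definition~\ref{Def:wp} concerns all inputs and implies uniqueness of the limit. We now only switch the input off, and ask whether anything stays bounded. We assign orders of impulsiveness to the variables, in the spirit of the impulse analysis of \cite{Benv20}.

\begin{defn}[graded DAE]\label{Def:graded}
Suppose that $Z$ has coordinates $(q,b)\in A\times\mathbb R^{n_b}$, with $A$ open in a Euclidean space, and that each $b_s$ has an integer weight $d_s\ge1$. Let $\mathcal P_d$ be the space of polynomials in $b$ of weighted degree at most $d$, with coefficients smooth in $q$, and let $\mathcal P_d=0$ for $d<0$. We call $\Xi^u$ \emph{graded} if $u^0\in\mathcal P_0$, if $x\in\mathcal P_{\bar d}$ for some $\bar d\ge1$, and if
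$$
f\mathcal P_d\subseteq\mathcal P_{d+1},\qquad g_i\mathcal P_d\subseteq\mathcal P_{d-k}\quad\text{for all }d .
$$
\end{defn}
Thus a time derivative raises the weight by at most one. In mechanics, positions, velocities and constraint forces have weights $0$, $1$ and $2$. We give $w_1,\dots,w_k$ the weight $\bar d$ and count them among the $b_s$. Then $\hat f\mathcal P_d\subseteq\mathcal P_{d+1}$ and
\begin{align}\label{Eq:deg}
g_i^j\mathcal P_d\subseteq\mathcal P_{d-j}.
\end{align}
A statement holds \emph{over} $V\subseteq A$ if it holds on $\{q\in V\}$.

Let $z^-\in Z$ and let $u^-$ be the polynomial of degree at most $k$ with ${\rm j}u^-(0)=\sigma(z^-)$. A \emph{transition} is the family of solutions $\hat z_\epsilon$ from $(z^-,0)$ with the inputs
\begin{align}\label{Eq:trans}
u_\epsilon(t)=\theta(t/\epsilon)u^-(t)+\phi(t/\epsilon),\quad 0\le t\le\epsilon .
\end{align}
Here $\theta$ is smooth, equal to $1$ near $0$ and to $0$ near $1$, and $\phi$ is smooth with compact support in $(0,1)$. The final point is consistent for $\Xi$. The \emph{path} of the transition is $\gamma=\theta\,u^-(0)+\phi$.

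A transition is \emph{bounded} if, as $\epsilon\to0$, it exists on $[0,\epsilon]$, $z_\epsilon(\epsilon)$ stays in a compact subset of $Z$, and $x_\epsilon1_{[0,\epsilon]}$ is bounded in $\mathcal D'$. It \emph{converges} if these two quantities converge. Fix $q_p\in A$ with $u^0(q_p)=0$. We say that \emph{all small} transitions have a property if it holds whenever $q(z^-)$ is near $q_p$ and $\gamma$ is near $0$ in $\mathcal C^{k+1}$. No smallness is required of $b(z^-)$.

\begin{thm}\label{Thm:local}
For a regular graded DAE $\Xi^u$ the following are equivalent.
\begin{itemize}
\item[(i)] All small transitions are bounded.
\item[(ii)] All small transitions converge.
\item[(iii)] $\mathbf{(L_1)}$ holds over a neighborhood of $q_p$.
\item[(iv)] There is a core of level $0$ over a neighborhood of $q_p$.
\end{itemize}
If they fail, there are arbitrarily small transitions for which a coordinate of $\hat z_\epsilon(\epsilon)$ grows like a negative integer power of $\epsilon$. If they hold, the limits of all small transitions depend only on $z^-$ if and only if the core is involutive over a neighborhood of $q_p$. In that case there is a \textbf{(WF)} over a neighborhood of $q_p$, with $U$ replaced by a smaller box.
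\end{thm}
\begin{pf}
\emph{(iii) $\Rightarrow$ (iv).} Let $j\ge1$. By (\ref{Eq:deg}), $g_i^j$ annihilates $q$, and $g_i^jb_s$ involves only variables of weight less than $d_s$. Its flow therefore fixes $q$ and is complete. Apply Lemma~\ref{Lem:goh} at the levels $k,\dots,1$.

\emph{(iv) $\Rightarrow$ (ii).} Identify $Y$ with $\{u^1=\dots=u^k=0\}$. In the time $\tau=t/\epsilon$, (\ref{Eq:core}) is a regular perturbation of
\begin{align}\label{Eq:lift}
y'=G(y)\gamma'(\tau).
\end{align}
By (\ref{Eq:deg}), the equation for $q$ in (\ref{Eq:lift}) is closed. It is solvable on $[0,1]$ for small transitions. The equations for $b$, ordered by weight, form a cascade of inhomogeneous linear equations, so they are solvable too. Hence $y_\epsilon(\epsilon\tau)$ converges uniformly. In particular $\hat z_\epsilon(\epsilon)$ tends to the endpoint $(z^+,w^+)$ of (\ref{Eq:lift}), and $w_k=c(y_\epsilon)$ is bounded. By (\ref{Eq:parts}),
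$$
x_\epsilon1_{[0,\epsilon]}\to\sum_{s=1}^kw_s^+\delta^{(s-1)} .
$$

The implication (ii) $\Rightarrow$ (i) is clear.

\emph{(i) $\Rightarrow$ (iii).} Testing against polynomials shows that $\hat z_\epsilon(\epsilon)$ is bounded, also for nonzero initial $w$. We use only this.

\emph{Step 1: the final state has at most a pole in $\epsilon$.} Let $\Delta_\epsilon$ fix $q$ and multiply $b_s$ by $\epsilon^{d_s}$. The curve $\zeta(\tau)=\Delta_\epsilon\hat z_\epsilon(\epsilon\tau)$ solves
\begin{align}\label{Eq:scaled}
\zeta'=f_\epsilon(\zeta)+g_\epsilon(\zeta)\frac{\dd^{k+1}}{\dd\tau^{k+1}}u_\epsilon(\epsilon\tau),
\end{align}
where $f_\epsilon=\epsilon\Delta_{\epsilon*}\hat f$ and $g_\epsilon=\epsilon^{-k}\Delta_{\epsilon*}g$. By the grading, these fields are polynomial in $\epsilon$. At $\epsilon=0$ the initial point is $(q,0)$, which is a zero of $f_0$, and the control is $\gamma^{(k+1)}$. For a small transition, (\ref{Eq:scaled}) is thus solvable on $[0,1]$ for $\epsilon$ near $0$, with smooth dependence on $\epsilon$ and on parameters. Each coordinate of $\hat z_\epsilon(\epsilon)=\Delta_\epsilon^{-1}\zeta(1)$ is therefore a smooth function divided by a power of $\epsilon$.

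\emph{Step 2: the effect of a pulse is smooth in $\epsilon$.} Fix $\theta$ with $\theta=1$ on $[0,\frac12]$. Choose a neighborhood $V$ of $q_p$ over which the transitions with this $\theta$ and $\phi=0$ are small. Fix $\hat z_0$ over $V$, and fix $\phi$ with support in $(0,\frac12)$. For $\hat z$ near $\hat z_0$ in the fiber $\{\sigma=\sigma(\hat z_0)\}$ and $a$ near $0$, let $R(\epsilon,\hat z,a)\in\{\sigma=0\}$ be the final state reached from $\hat z$ with the profile $(\theta,a\phi)$. It is bounded as $\epsilon\to0$ for each $(\hat z,a)$. By Step 1 its polar coefficients vanish identically, so $R$ extends smoothly to $\epsilon=0$.

We claim that $\D_{\hat z}R(0,\hat z_0,0)$ is invertible. Let $\Theta_\epsilon$ be the flow of the extended system over $[0,\epsilon]$, with the control $u_\epsilon^{(k+1)}$ of $(\hat z_0,a=0)$ held fixed. It is conjugate by $\Delta_\epsilon$ to the time-one flow of (\ref{Eq:scaled}). Hence $\det\D\Theta_\epsilon(\hat z_0)$ has a nonzero limit. Take charts that include $\sigma$ at $\hat z_0$ and at $R(0,\hat z_0,0)$. In these charts $\D\Theta_\epsilon$ is block triangular, and its diagonal blocks are $\D_{\hat z}R$ and the unipotent transition matrix of the chain of integrators. The claim follows.

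Let $P_\epsilon(a)=e^{-\epsilon\hat f/2}\hat z_\epsilon(\epsilon/2)$, where $\hat z_\epsilon$ starts from $\hat z_0$ with the profile $(\theta,a\phi)$. This point lies in the fiber of $\hat z_0$, and $P_\epsilon(0)=\hat z_0$. For fixed $\epsilon$ and small $a$,
$$
R\big(\epsilon,P_\epsilon(a),0\big)=R(\epsilon,\hat z_0,a).
$$
By the implicit function theorem, $P_\epsilon(a)$ agrees near $a=0$ with a function that is smooth in $(\epsilon,a)$ near $(0,0)$. So $P_\epsilon''(0)$ is bounded as $\epsilon\to0$. It tends to $0$ if $R(0,\hat z_0,a)$ is independent of $a$.

\emph{Step 3: the second variation.} This is the computation behind the generalized Legendre--Clebsch conditions \citep{Goh66,Krener77}. The point $P_\epsilon(a)$ is reached from $\hat z_0$ along the time-dependent field $aW_t$, where
$$
W_t=\epsilon^{-k-1}\sum_i\phi_i^{(k+1)}(t/\epsilon)\,g_{i,t},\qquad g_{i,t}=(e^{-t\hat f})_*g_i .
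$$
With $\bar W=\int W_t\,\dd t$, we have at $\hat z_0$
$$
P_\epsilon''(0)=\D\bar W\,\bar W+\iint_{t_1<t_2}[W_{t_1},W_{t_2}]\,\dd t_1\dd t_2 .
$$
Integrating by parts $k+1$ times gives $\bar W=O(\epsilon)$ locally in $\mathcal C^1$. Let $r\le2k$ and suppose that the hypothesis of Lemma~\ref{Lem:jacobi} holds over $V$, as it does for $r=0$. The Taylor coefficients of $g_{i,t}$ are $\ad_{\hat f}^\mu g_i/\mu!$, so
$$
[g_{i,t_1},g_{i',t_2}]=\frac{(t_2-t_1)^r}{r!}C_{ii'}+O(\epsilon^{r+1}).
$$
The integration in $t_1$ produces an $(r+1)$-fold primitive. After $k+1$ integrations by parts in $t_2$ we obtain
\begin{align}\label{Eq:second}
P_\epsilon''(0)&=(-1)^{k+1}\epsilon^{r-2k}\big(Q(\phi)+O(\epsilon)\big),\\
Q(\phi)&=\sum_{i,i'}C_{ii'}(\hat z_0)\int\phi_i^{(2k+1-r)}\phi_{i'}\,\dd\tau .\notag
\end{align}
If $r<2k$, Step 2 forces $Q(\phi)=0$ for all $\phi$. Let $\beta\ne0$ be a scalar test function. For odd $r$, $C$ is symmetric, and $Q(\beta e)$ is a nonzero multiple of the quadratic form of $C$ at $e\in\mathbb R^m$. For even $r$, $C$ is skew, and for $i\ne i'$
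$$
Q(\beta'e_i+\beta e_{i'})=\pm2C_{ii'}(\hat z_0)\int\big(\beta^{(k+1-r/2)}\big)^2\dd\tau .
$$
In both cases $C(\hat z_0)=0$. Since $\hat z_0$ was arbitrary over $V$, induction on $r$ proves (iii). Together with Step 1, this also proves the assertion on growth.

\emph{Dependence on the transition.} If the limits depend only on $z^-$, then $P_\epsilon''(0)\to0$, and (\ref{Eq:second}) with $r=2k$ gives $\mathbf{(L_0)}$. So the core is involutive.

Conversely, let the core be involutive. The segment between two small paths from $u^-(0)$ to $0$ consists of small paths. The corresponding endpoints of (\ref{Eq:lift}) vary continuously. They lie in the intersection of one leaf of $\im G$ with the transversal $\{u^0=0\}$, which is countable. Hence they coincide.

Finally, flow a small neighborhood of $q_p$ in $\{u^0=0\}\subset A$ along the $q$-components of the $G_i$, with times in a small box $U'$. This fills a neighborhood of $q_p$. Over it, all $g_i^j$ commute and are complete relative to $U'$, by the cascade structure used for (\ref{Eq:lift}). The proof of Theorem~\ref{Thm:WF} gives the \textbf{(WF)}.
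\end{pf}

\begin{rem}
The grading cannot simply be omitted. For $\dot x_1=\sin^2x_3$, $\dot x_2=x_3$, $0=x_2-u$, all transitions from a given point have the same limit, but $\mathbf{(L_1)}$ fails. By Theorem~\ref{Thm:main}, this DAE is ill posed even for inputs with a common Lipschitz constant.
\end{rem}

\section{Consistency projector and singular perturbed system approximation}\label{sec:5}
In this section we assume that there are enough inputs to make every point consistent:
\begin{description}
\item[\textbf{(A)}] For every $x\in X$, the matrix $[E(x)\ B(x)]$ has rank $n$, and $F(x)+B(x)u\in\im E(x)$ for some $u\in U$.
\end{description}
Both main cases of Section~\ref{sec:1} satisfy \textbf{(A)}.

\begin{defn}[singular perturbed system]
For a DAE (\ref{Eq:relaxed}) satisfying \textbf{(RD)} and for $\epsilon>0$, let $E_\epsilon$ be obtained from $E=\left[\begin{smallmatrix}E_1\\0\end{smallmatrix}\right]$ by replacing the $i$-th zero row with
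$$
-\sum_{j=1}^{r_i}\binom{r_i}{j}\epsilon^j\,\dd h_i^{j-1}.
$$
With $F=(F_1,h)$, define $\Xi_\epsilon:\ \dot x=E_\epsilon^{-1}(x)F(x)$.
\end{defn}
The matrix $E_\epsilon$ is invertible by \textbf{(RD)}, since $\dd h_i^j$ vanishes on $\ker E_1$ for $j<r_i-1$. The construction requires only differentiation. For a DAE in \textbf{(INWF)} it gives the system of \cite{ChenTren21}.

\begin{thm}\label{Thm:proj}
Let $\Xi^u$ be regular, satisfy \textbf{(A)} and have a \textbf{(WF)}.
\begin{itemize}
\item[(i)] The maps $\xi,\chi_1,\dots,\chi_k$ are smooth functions of $x$ alone. In particular $\Omega:=\xi$ is a retraction of $X$ onto $M^*$, the \emph{consistency projector}.
\item[(ii)] Let $x^-\in X$ and $x^+=\Omega(x^-)$, and suppose that the smooth solution $x^*$ of $\Xi$ from $x^+$ exists on $[0,T]$. Let $(x_\nu,u_\nu)$ be any smooth solutions of $\Xi^u$ on $[0,T]$ such that $x_\nu(0)\to x^-$, the $u_\nu$ take values in a compact subset of $U$, and $u_\nu\to0$ in $L^1$. Then $x_\nu1_{[0,T]}$ converges, as a distribution on $(-\infty,T)$, to
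\begin{align}\label{Eq:dirac}
x^*1_{[0,T]}+\sum_{s=1}^k\big(\chi_s(x^+)-\chi_s(x^-)\big)\delta^{(s-1)} .
\end{align}
\item[(iii)] Suppose in addition that $\Xi^u$ has the form (\ref{Eq:relaxed}) and satisfies \textbf{(RD)}. With $x^-$ and $T$ as in (ii), the solution of $\Xi_\epsilon$ from $x^-$ exists on $[0,T]$ for small $\epsilon$. It converges to (\ref{Eq:dirac}) in the same sense, and to $x^*$ locally uniformly on $(0,T]$.
\end{itemize}
\end{thm}
\begin{pf}
(i) By \textbf{(A)}, near $x_0\in X$ equation (\ref{Eq:forced}) is equivalent to
$$
(\dot x,u)=S_0(x)+S_1(x)v,\qquad v\in\mathbb R^m,
$$
with smooth $S_0,S_1$ and injective $S_1$. A suitable constant $v$ gives a smooth local section $x\mapsto z\in Z$. It remains to compare two points $z_0,z_1\in Z$ above $x_0$.

Solutions through these points at $t=0$ correspond to smooth functions $v_0,v_1$. Take $\theta$ as in (\ref{Eq:trans}), with values in $[0,1]$, and apply
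$$
v=\theta(t/\epsilon)v_0+\big(1-\theta(t/\epsilon)\big)v_1
$$
from $x_0$. This solution starts at $z_0$ and satisfies $x=x_0+O(\epsilon)$ on $[0,\epsilon]$. Since $v=v_1$ near $t=\epsilon$, we have $z(\epsilon)\to z_1$. The input stays within $O(\epsilon)$ of the segment joining $u^0(z_0)$ and $u^0(z_1)$, so (\ref{Eq:WF}) gives $\xi(z_1)=\xi(z_0)$. In (\ref{Eq:parts2}) with $T=\epsilon$ all integrals tend to zero. As $\varphi$ is arbitrary, $\chi_s(z_1)=\chi_s(z_0)$.

(ii) We have $\xi_\nu(0)\to x^+$, so $\xi_\nu\to x^*$ uniformly by Gronwall's lemma. Let $\varphi$ vanish near $T$, and subtract (\ref{Eq:parts2}) for $x^*$ from (\ref{Eq:parts2}) for $x_\nu$. The differences of the integrals on the right tend to zero. The boundary terms at $0$ give (\ref{Eq:dirac}).

(iii) The system $\Xi_\epsilon$ says that $E_1\dot x=F_1$ and that $u=h(x)$ satisfies $(1+\epsilon\,\dd/\dd t)^{r_i}u_i=0$. The initial data are $u_i^{(j)}(0)=h_i^j(x^-)$ for $j<r_i$. Hence
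$$
u_i(t)=e^{-t/\epsilon}\sum_{j<r_i}\big(h_i(x^-)+O(\epsilon)\big)\frac{(t/\epsilon)^j}{j!}.
$$
This function stays within $O(\epsilon)$ of the interval between $0$ and $h_i(x^-)$. It tends to zero with all derivatives, locally uniformly on $(0,T]$. For small $\epsilon$, the solution of $\dot\xi=F^*(\xi,u)$ from $x^+$ therefore exists on $[0,T]$ and tends to $x^*$ uniformly. The curve $(\xi,{\rm j}u)$ in $Z$ has as its $x$-component the solution of $\Xi_\epsilon$ from $x^-$. Both limits follow, the first from (ii).
\end{pf}
For the linear DAE $N\dot x=x+u$ with nilpotent $N$, we can take $\chi_s=N^sx$. Then (\ref{Eq:dirac}) is the classical impulse $-\sum_{s\ge1}N^sx^-\delta^{(s-1)}$.

\section{Multibody example}\label{sec:6}
Let $L=\frac12v^TM(q)v-\mathcal V(q)$, with $M$ positive definite on a connected open set $A$. Consider the index-3 DAE
\begin{align}\label{Eq:mbs}
\dot q=v,\quad\frac{\dd}{\dd t}L_v-L_q=\D h^T\lambda,\quad0=h(q)-u
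\end{align}
for $x=(q,v,\lambda)$, where $\D h$ has full row rank. It satisfies \textbf{(RD)} with $r_i=3$. It is graded in the coordinates $(q,v,u^2)$, with weights $0,1,2$. Let $\Gamma=\D h\,M^{-1}\D h^T$ be the Gram matrix of the constraints.

\begin{prop}\label{Prop:mbs}
The DAE (\ref{Eq:mbs}) always satisfies $\mathbf{(L_2)}$. It satisfies $\mathbf{(L_1)}$ if and only if $\Gamma$ is constant. It satisfies $\mathbf{(L_0)}$ if and only if, in addition, the columns of $M^{-1}\D h^T$ commute.
\end{prop}
\begin{pf}
Use local position coordinates $(\vartheta,u)$ with $u=h(q)$. The kinetic energy is
$$
\tfrac12(\dot\vartheta-S\dot u)^TM_0(\dot\vartheta-S\dot u)+\tfrac12\dot u^T\Gamma^{-1}\dot u,
$$
where $\left[\begin{smallmatrix}S\\I\end{smallmatrix}\right]$ represents $M^{-1}\D h^T\Gamma^{-1}$. The momenta are $p=M_0(\dot\vartheta-S\dot u)$ and $\pi=\Gamma^{-1}\dot u-S^Tp$. With the Routhian
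$$
\mathcal R=\tfrac12p^TM_0^{-1}p+p^TS\dot u-\tfrac12\dot u^T\Gamma^{-1}\dot u+\mathcal V,
$$
the equations become
$$
\dot\vartheta=\mathcal R_p,\qquad\dot p=-\mathcal R_\vartheta,\qquad\lambda=\dot\pi+\mathcal R_u .
$$
Use $(\vartheta,p,\sigma)$ as coordinates on $Z$. Replace the primitive $w_1^\lambda$ of $\lambda$ by $\omega=w_1^\lambda-\pi$, so that $\dot\omega=\mathcal R_u$. The derivatives of all other primitives are affine in $u^1$ and independent of $u^2$. Therefore
$$
g_i^2=\frac{\partial}{\partial u_i^2},\qquad g_i^1=\frac{\partial}{\partial u^1_i},\qquad g_i^0=\frac{\partial\hat f}{\partial u_i^1},
$$
and $\mathbf{(L_2)}$ holds. The only components of $[g_i^1,g_{i'}^0]$ are $\partial_\vartheta(\Gamma^{-1})_{ii'}$ along $p$ and $-\partial_u(\Gamma^{-1})_{ii'}$ along $\omega$. This proves the second claim.

Now let $\Gamma$ be constant. The position components of the $g_i^0$ are the columns of $\left[\begin{smallmatrix}S\\I\end{smallmatrix}\right]$, so $\mathbf{(L_0)}$ forces them to commute. Conversely, if they commute, we can choose $\vartheta$ so that $S=0$. Then $\mathcal R_p,\mathcal R_\vartheta,\mathcal R_u$ do not contain $\dot u$, and
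\begin{align}\label{Eq:mbsWF}
x=(q,0,\mathcal R_u)+\frac{\dd}{\dd t}(0,q,0)+\frac{\dd^2}{\dd t^2}(0,0,\Gamma^{-1}u).
\end{align}
On a coordinate box this has the form (\ref{Eq:WF}) with $\xi=(\vartheta,p)$. Theorems~\ref{Thm:WF} and~\ref{Thm:main}, applied after translating $u$, give $\mathbf{(L_0)}$.
\end{pf}
The condition $\partial_\vartheta\Gamma=0$ is the known criterion for $(\vartheta,p)$ to be ``fit for jumps'' \citep{BresRamp10}. The condition $\partial_u\Gamma=0$ comes from the impulses of the multiplier.

\begin{exmp}
For the planar pendulum take $M=I$, $A=\mathbb R^2\setminus\{0\}$, $h=|q|-1$ and $U=(-1,\infty)$. Polar coordinates make (\ref{Eq:mbsWF}) a global \textbf{(WF)}. The projector preserves the angle and the angular momentum. By (\ref{Eq:dirac}), the impulse in $v$ is $(q^+-q^-)\delta$, and the impulse in $\lambda$ is
$$
-\frac{q^-\cdot v^-}{|q^-|}\,\delta-(|q^-|-1)\,\delta' .
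$$
These limits exist although (\ref{Eq:mbs}) multiplies $\lambda$ by a nonlinear function of the jumping variable $q$. With the constraint $h=(|q|^2-1)/2$ we have $\Gamma=|q|^2$, and some transitions are unbounded. So the existence of distributional solutions depends on the variables and on the relaxation chosen.

For the kinetic energy $\frac12\big(\dot q_1^2+\dot q_2^2+(\dot q_3-q_1\dot q_2)^2\big)$ and $h=(q_1,q_2)$, we have $\Gamma=I$ with noncommuting columns. All small transitions converge, but their limits depend on the path.

For the double pendulum with unit masses, take $h=(|q_1|-1,|q_2-q_1|-1)$. Then $-\Gamma_{12}$ is the cosine of the angle between the rods. This DAE is well posed of order $\alpha$ exactly when $\alpha>1$, and near every admissible configuration there are arbitrarily small transitions that blow up.
\end{exmp}

\section{Conclusions}\label{sec:7}
We have characterized the regular nonlinear DAEs that are well posed in distributions, for each H\"older order of the input. For bounded inputs they are exactly those with a nonlinear Weierstrass form, in which all impulses are produced by a linear nilpotent part. For graded DAEs, a local index-1 core is already forced by boundedness of the small transitions from inconsistent initial values, and its involutivity decides whether their limits are unique. Under \textbf{(A)}, the Weierstrass form gives a consistency projector and all impulses, and under \textbf{(RD)} an explicit singular perturbation converges to them. DAEs whose ranks change during a transition, and approximations with unbounded residuals, are not covered by the results on inconsistent initial values.

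\end{document}
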